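# RESOURCE ALLOCATION OVER POLYMATROIDS: THE NUMBER OF QUERIES NECESSARY AND SUFFICIENT FOR OPTIMALITY

Claude

*Autonomous unpublished manuscript*

At most $B$ discrete units are to be divided among $n$ activities, subject to $m$ upper bounds that determine a polymatroid $F$. The objective is separable and concave or, more generally, a strongly concave order. It is accessed by comparing integer vectors, and $F$ is accessed by yes-or-no tests. For $n\ge4$ and $m,B\ge2$, we show that the worst-case number of queries needed to find an optimum is
$$\Theta\big(n\log(2+B/n)+n\log\min\{n,m,B\}\big).$$
The product of two logarithms in the bound for the classical scaling algorithm is thus replaced by their sum. Our algorithm is deterministic and polynomial, and each of its tests is one submodular minimization. It makes $O(\log|F|+n\log n)$ comparisons. For every individual polymatroid with $\log|F|\ge n\log n$, this is optimal up to a constant factor, even among algorithms that know $F$ in advance.

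---

The problem of dividing a discrete resource among a set $E$ of $n$ activities, with limits on what certain groups may receive, takes the form

$$\begin{aligned}&\text{maximize}\quad r(z)\\&\text{subject to}\quad \sum_{i\in X}z_i\le b(X),\quad X\in\mathbf A,\qquad z\ge0\text{ and integer.}\end{aligned}\tag{P}$$

Here $\mathbf A$ is a family of $m$ sets covering $E$, and the $b(X)$ are nonnegative integers. We write $F$ for the feasible region and $B$ for the largest feasible total.

Federgruen and Groenevelt (1986) proved that marginal allocation solves (P) when $F$ is a polymatroid and the objective is concave in a purely ordinal sense. Their procedure needs only two kinds of information: comparisons between allocations, and tests of whether an activity can take another unit. It asks for both at every unit allocated. The purpose of this paper is to determine how much of this information is really needed.

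For a single budget constraint the answer is known. Improving on Galil and Megiddo (1979), Frederickson and Johnson (1982) showed that $\Theta(n\log(B/n))$ comparisons are necessary and sufficient. (Earlier bounds are quoted for $B\ge2n$.) For general polymatroids, the scaling algorithm of Hochbaum (1994), as corrected by Moriguchi and Shioura (2004), makes $O(n\log n\,\log(B/n))$ comparisons and computes $O(n\log(B/n))$ maximal feasible increments. It is the best general bound recorded by Schoot Uiterkamp, Gerards and Hurink (2020). For $m$ nested constraints, Vidal, Jaillet and Maculan (2016) obtained the running time $O(n\log m\,\log(B/n))$. Both bounds multiply the cost of ordering the bottlenecks by the cost of determining the amounts.

We show that these two costs add. Our algorithm makes
$$O(n+\log|F|+H)$$
queries, where $H$ is the logarithmic cost of specifying the order in which the activities become blocked (Theorem 1). This has two consequences.

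(a) The worst-case number of queries is $\Theta(n\log(2+B/n)+n\log\min\{n,m,B\})$ for $n\ge4$ and $m,B\ge2$ (Corollary 1). The lower bound allows arbitrary yes-or-no questions about $F$. If the number of constraints is unrestricted, the answer is simply $\Theta(n\log B)$.

(b) If $\log|F|\ge n\log n$, no algorithm designed for the particular polymatroid $F$ saves more than a constant factor in comparisons (Theorem 3). This applies, for example, whenever each activity alone could absorb $n^2$ units.

The results hold for strongly concave orders on $F$, which include all separable concave functions. They have counterparts for concave orders when the largest feasible total must be allocated. The bounds count queries; for the remaining computation we claim only polynomial time.

The algorithm splits the problem along tight sets, as do the decomposition methods of Fujishige (1980) and Groenevelt (1991). It chooses each threshold as a median of trial values, in the manner of Galil and Megiddo and of Dyer and Walker (1987). The difficulty is that an exact split seems to require a full binary search in every activity. Our contribution is a way to split exactly with a constant number of queries per activity, apart from a cost of $O(n+\log|F|)$ shared by all splits. An activity is hard to place only if the remaining feasible region is thin in its direction, and this thinness shortens its later searches.

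Section 1 fixes notation and the query model. Section 2 reduces concave orders to a ranking of resource units. Section 3 presents the algorithm and Section 4 counts its queries. Section 5 gives the lower bounds, and Section 6 discusses what remains open.

## 1. Notation and Preliminaries

Let $\mathbf N$ denote the nonnegative integers, $e^i$ the $i$th unit vector and $\mathbf 1$ the vector of ones. We write $z(X)=\sum_{i\in X}z_i$. Logarithms are binary unless indicated otherwise.

Throughout,
$$F=\{z\in\mathbf N^E: z(X)\le V(X),\ X\subseteq E\},$$
where $V$ is integer valued, normalized, nondecreasing and submodular. Thus $B=V(E)$. A *base* is a vector $z\in F$ with $z(E)=B$; the bases are the maximal elements of $F$. A set $X$ is *tight* for $z\in F$ if $z(X)=V(X)$. By submodularity, unions of tight sets are tight. Activity $i$ is *blocked* at $z$ if $z+e^i\notin F$, that is, if it lies in a tight set.

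For any $c\in\mathbf N^E$, feasible or not, let $\operatorname{sat}(c)$ be the largest minimizer of the submodular function $V(X)-c(X)$.

**Lemma 1.**

(a) *Let $z$ be maximal among the vectors of $F$ below $c$. Then $\operatorname{sat}(c)$ is the set of activities blocked at $z$. It is tight for $z$, and $z=c$ outside it.*

(b) *If $c\le c'$, then $\operatorname{sat}(c)\subseteq\operatorname{sat}(c')$.*

(c) *If $c\le c'$, and $c=c'$ on $\operatorname{sat}(c')\setminus\operatorname{sat}(c)$, then $\operatorname{sat}(c)=\operatorname{sat}(c')$.*

**Proof.** The set $T$ of blocked activities is tight, and $z=c$ outside $T$ by maximality. For every $X$,
$$V(X)-c(X)\ge z(X)-c(X)\ge z(T)-c(T)=V(T)-c(T).$$
Equality forces $X$ to be tight, so that $X\subseteq T$. This proves (a).

Extend $z$ to a maximal feasible $z'\le c'$. Blocked activities stay blocked, which gives (b). Under the hypothesis of (c), $z'=z$ on $\operatorname{sat}(c')$. That set is then tight for $z$, so it is contained in $\operatorname{sat}(c)$. ∎

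A *query* is either a *comparison* of two vectors of $\mathbf N^E$ under the objective, or a *test*, meaning a yes-or-no question about $F$. Our algorithm uses only tests of the form
$$\text{“is } i\in\operatorname{sat}(c)\text{?”}$$
For $c\in F$ this is the usual feasibility test, “is $c+e^i\notin F$?” For other $c$ it is more general, but it is still one submodular minimization. By Lemma 1(a), it can also be answered with polynomially many ordinary feasibility tests, by raising one coordinate at a time with bisection.

## 2. Concave Orders and the Ranking of Units

Let $\ge_R$ be a complete order on $\mathbf N^E$, with ties allowed. Following Federgruen and Groenevelt, consider these conditions for all $y\ge x$ and $i,j\in E$:

(R1) $x\ge_R x+e^i$ implies $y\ge_R y+e^i$;

(R3) if $x_i=y_i$, then $x+e^i\ge_R x+e^j$ implies $y+e^i\ge_R y+e^j$;

(R5) if $x_i=y_i$, then $x+e^i\ge_R x$ implies $y+e^i\ge_R y$.

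Conditions (R2), (R4) and (R6) are the same three statements with $>_R$ in place of $\ge_R$. The order is *concave* if it satisfies (R1)–(R4), and *strongly concave* if it satisfies all six conditions. We treat two problems.

(P1) Maximize a strongly concave order over $F$.

(P2) Maximize a concave order over the bases of $F$.

The *marginal allocation algorithm* (MAA) starts at $0$ and repeatedly makes a best feasible unit increment, as long as the result is at least as good as the current point. We use Theorem 2 of Federgruen and Groenevelt: *if $R$ satisfies* (R1) *and* (R3), *the MAA maximizes $R$ over any polymatroid.*

A *unit* is a pair $(i,a)$ with $a\ge1$, representing the $a$th unit given to activity $i$. Put $(i,a)\prec(i,a')$ if $a<a'$. For $i\ne j$, choose $x$ with $x_i=a-1$ and $x_j=a'-1$. Put $(i,a)\prec(j,a')$ if $x+e^i>_R x+e^j$, or if these two vectors are tied and $i<j$.

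**Lemma 2.** *If $R$ is concave, then $\prec$ is a well-defined strict total order. Two units can be ranked with one comparison.*

**Proof.** By (R3) and (R4), the outcome at $x$ equals the outcome at any larger vector with the same $i$th and $j$th coordinates. Two choices of $x$ therefore give the same outcome as their componentwise maximum.

It remains to exclude cycles of length three. Units of three different activities can be ranked at a common $x$, where transitivity of $R$ applies. For two activities, (R3) and (R4) show that $(i,a)\prec(j,a')$ implies $(i,a)\prec(j,a'')$ whenever $a''>a'$. ∎

Fix integers $u^0_i\ge V(\{i\})$, and consider only the units $(i,a)$ with $a\le u_i^0$. The *scan* goes through these units in the order $\prec$, starting from the zero allocation. It accepts a unit exactly when its activity is not blocked. Let $z^*$ be the resulting base.

**Lemma 3.** *The vector $z^*$ solves* (P2). *Given $z^*$, problem* (P1) *can be solved with at most $n+\log|F|$ further comparisons.*

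**Proof.** Order vectors first by their total and then by $R$. This order satisfies (R3), and it satisfies (R1) vacuously. The scan is an execution of the MAA for it, which proves the first claim.

Now let $R$ be strongly concave. Call $(i,a)$ *useful* if $x+e^i\ge_R x$ when $x_i=a-1$. By (R2) and (R5), this does not depend on $x$. By (R2) and transitivity, the useful units form an initial segment of $\prec$. The MAA for $R$ therefore returns the useful units of $z^*$. Bisection finds them in $\sum_i\lceil\log(1+z_i^*)\rceil$ comparisons. Since every nonnegative integer vector below $z^*$ is feasible,
$$\sum_i\log(1+z_i^*)\le\log|F|.\tag{1}$$
∎

It remains to compute $z^*$. For a unit $\lambda$, let $c^\lambda_i$ be the number of units of $i$ that strictly precede $\lambda$, and let $S_\lambda=\operatorname{sat}(c^\lambda)$. We add two endpoints $\pm\infty$ to the ranking, with $c^\infty=u^0$, $S_\infty=E$ and $S_{-\infty}=\varnothing$.

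When the scan reaches $\lambda$, it holds the allocation $\min(z^*,c^\lambda)$, which is maximal below $c^\lambda$. By Lemma 1(a), $S_\lambda$ is the set blocked at that moment. Hence:

(S1) $S_\lambda$ is tight for $z^*$, and it grows with $\lambda$;

(S2) if $i\in S_\lambda$, then $z_i^*\le c_i^\lambda$;

(S3) if $i\notin S_\lambda$, then every unit of $i$ that is $\preceq\lambda$ is accepted.

The nonempty differences between successive sets $S_\lambda$ are the *blocks*. If their sizes are $n_1,\dots,n_k$, define
$$H=\sum_{j=1}^k n_j\log(n/n_j).$$
The allocation takes at most $B+1$ values during the scan. Also, each new block arises from a constraint of (P) that has just become binding. Therefore
$$H\le n\log k,\qquad k\le\min\{n,m,B+1\}.\tag{2}$$

## 3. The Splitting Algorithm

### 3.1. Bounds and cohorts

The algorithm maintains integer bounds $l\le z^*\le u$, and determines the sets $S_\lambda$ for certain units $\lambda$, called *pivots*. Let $Q$ be the set of bases $x$ such that $l\le x\le u$ and $S_\gamma$ is tight for $x$ for every pivot $\gamma$ processed so far. The set $Q$ contains $z^*$ and can only shrink. It is used only in the analysis.

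The activities not yet solved are partitioned into *cohorts*. A cohort $C$ has an integer *width* $w_C\ge|C|$ and is designated *lower* or *upper*. It is *valid* if, for every $x\in Q$,
$$x(C)-l(C)\le w_C\quad\text{(lower)},\qquad\qquad u(C)-x(C)\le w_C\quad\text{(upper)}.$$
Validity persists when the bounds tighten or $Q$ shrinks. It also passes to subsets of $C$ with the same width. We use the potential
$$\Phi=\sum_C|C|\log\frac{w_C}{|C|}\ \ge\ 0.$$

**Initialization.** For each $i$, try $t=0,1,\dots$ to find the least $t=t_i$ with $i\in\operatorname{sat}(2^t\mathbf 1)$. Put
$$C_t=\{i:t_i=t\},\qquad w_t=\sum_{j\le t}2^j|C_j|.$$
Each nonempty $C_t$ becomes a lower cohort of width $w_t$. Set $l=0$ and $u_i=u_i^0=w_{t_i}$.

**Lemma 4.** *The initial cohorts are valid, and $u_i^0\ge V(\{i\})$. Initialization takes at most $2n+\log|F|$ tests and gives $\Phi\le3n+\log|F|$.*

**Proof.** Choose $z^0\le z^1\le\cdots$ with $z^t$ maximal in $F$ below $2^t\mathbf 1$, and let $z$ be the final vector. By Lemma 1(a), $z_i\le2^{t_i}$, and $z_i\ge2^{t_i-1}$ if $t_i\ge1$. Moreover, $C_0\cup\dots\cup C_t$ is tight for $z$. Thus $V(C_t)\le w_t$, which proves the first statement.

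Since $|F|\ge\prod_i(1+z_i)$, we have $\sum_it_i\le n+\log|F|$. This bounds the tests. Finally, $\log y\le y$ gives
$$\Phi=\sum_it_i+\sum_t|C_t|\log\frac{w_t}{2^t|C_t|}\le\sum_it_i+\sum_t\frac{w_t}{2^t}\le\sum_it_i+2n.\qquad∎$$

### 3.2. The recursion

Consider the doubling search for $z_i^*$ (Bentley and Yao 1976). It asks “is $z^*_i\ge p$?” for $p=1,2,4,\dots$ until the answer is negative, and then bisects. It asks at most $2+2\log(1+z_i^*)$ questions.

A question is *settled* if $p\le l_i$ or $p>u_i$. If $l_i<u_i$, the search has a first unsettled question, which can be computed from $l_i$ and $u_i$. We call the corresponding unit $(i,p)$ the *probe* of $i$.

After initialization, the algorithm calls $\mathrm{Solve}(E,-\infty,\infty)$.

**Procedure Solve$(G,\alpha,\beta)$**

*Step 1.* For each $i\in G$, repeat the following while $l_i<u_i$ and its probe $(i,p)$ is not strictly between $\alpha$ and $\beta$: if $(i,p)\preceq\alpha$, set $l_i:=p$; otherwise set $u_i:=p-1$.

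*Step 2.* Remove every $i$ with $l_i=u_i$ from $G$ and from its cohort. These activities are now *solved*. If $G=\varnothing$, return.

*Step 3.* Let $\lambda$ be the median of the probes of $G$.

*Step 4.* Use the procedure Split below to find $G_1=G\cap S_\lambda$ and $G_2=G\setminus S_\lambda$.

*Step 5.* Call $\mathrm{Solve}(G_1,\alpha,\lambda)$ and then $\mathrm{Solve}(G_2,\lambda,\beta)$.

By the structure of the recursion, every pivot processed before a call is $\preceq\alpha$ or $\succeq\beta$. We shall also maintain three invariants.

(I1) $G\subseteq S_\beta\setminus S_\alpha$. For $i\in G$, the first $l_i$ units of $i$ are $\preceq\alpha$, and $c_i^\beta\le u_i$.

(I2) Every $j\notin G$ is either solved or *pending*. If it is solved, its first $z_j^*$ units are $\preceq\alpha$. If it is pending, then $j\notin S_\beta$.

(I3) All cohorts are valid, and $G$ is a union of cohorts.

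These hold at the first call and are preserved by Steps 1 and 2. By (S2) and (S3), invariant (I1) implies $l_i\le z_i^*\le u_i$.

For a vector $c$ defined on $G$, let $\bar c$ be its extension that equals $z_j^*$ on solved activities and $0$ on pending ones. The algorithm can form $\bar c$, since solved values are known.

**Lemma 5.** *Assume* (I1) *and* (I2).

(a) *If $\alpha\prec\lambda\preceq\beta$, then $l\le c^\lambda\le u$ on $G$ and $\operatorname{sat}(\overline{c^\lambda})=S_\lambda$. Also $\operatorname{sat}(\bar u)=S_\beta$.*

(b) *If $y\in F$, $\bar l\le y\le\bar u$ and $G\subseteq\operatorname{sat}(y)$, then some $x\in Q$ agrees with $y$ on $G$.*

**Proof.** (a) The inequalities follow from (I1). Lower the solved coordinates of $c^\lambda$ to $z^*$. The resulting vector lies between $\min(z^*,c^\lambda)$ and $c^\lambda$, so its saturated set is $S_\lambda$ by Lemma 1(b). Pending activities lie outside $S_\lambda$, so setting them to zero changes nothing, by Lemma 1(c). For $\lambda=\beta$, the same lemma allows us to raise the coordinates in $G\subseteq S_\beta$ to $u$.

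(b) The vector $y$ is maximal in $F$ below $\bar u$. Hence $S=S_\beta$ is tight for $y$, as it is for $z^*$. Let $x$ equal $y$ on $S$ and $z^*$ elsewhere. For every $X$,
$$x(X)=y(X\cap S)+z^*(X\cup S)-z^*(S)\le V(X\cap S)+V(X\cup S)-V(S)\le V(X).$$
Thus $x\in F$. Since $S$ contains no pending activity, $x$ differs from $z^*$ only on $G$, and $x(G)=z^*(G)$. For each earlier pivot $\gamma$, the set $S_\gamma$ either contains $G$ or is disjoint from it. Therefore $x\in Q$. ∎

### 3.3. The split

Split maintains brackets $c^-\le c^\lambda\le c^+$ on $G$, starting from $c^-=l$ and $c^+=u$. One comparison decides whether $c^\lambda_i\ge a$, since this means $(i,a)\prec\lambda$. Lemmas 1(b) and 5(a) give
$$\operatorname{sat}(\overline{c^-})\subseteq S_\lambda\subseteq\operatorname{sat}(\overline{c^+})\subseteq S_\beta.\tag{3}$$
An activity is *declared left* when a test finds it in $\operatorname{sat}(\overline{c^-})$. It is *declared right* when a test finds it outside $\operatorname{sat}(\overline{c^+})$. Both findings remain true as the brackets shrink.

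For $i$ in cohort $C$, let the *stride* $s_i$ be the least power of two that is at least $w_C/|C|$.

**Procedure Split**

*Step A.* Treat the activities of $G$ one at a time. While $i$ is undeclared and $c_i^+-c_i^-\ge s_i$, make the following *move*.

- In a lower cohort, ask whether $c_i^\lambda\ge c_i^-+s_i$. If not, set $c_i^+:=c_i^-+s_i-1$. If so, increase $c_i^-$ by $s_i$ and test whether $i$ can be declared left.
- In an upper cohort, ask whether $c_i^\lambda\le c_i^+-s_i$. If not, set $c_i^-:=c_i^+-s_i+1$. If so, decrease $c_i^+$ by $s_i$ and test whether $i$ can be declared right.

*Step B.* For each power of two $g$, from $\max_is_i$ down to $1$, perform *round $g$*:

- Apply both tests to every undeclared $i$ with $s_i\ge g$. Those that remain undeclared *survive* the round.
- Record $W_g=\sum\min\{s_i,g\}$, summed over all activities of $G$ that are still undeclared.
- Bisect the bracket of each survivor with at most one comparison.

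*Step C.* Set $u_i:=c_i^+$ for left activities and $l_i:=c_i^-$ for right activities. Then form the new cohorts, omitting empty ones.

- Among the activities whose last survived round is $g$, the left ones form an upper cohort and the right ones form a lower cohort. Both have width $W_g$.
- The members of an old cohort that survived no round form two cohorts, one left and one right. Both keep the old type and width.

**Lemma 6.** *Split declares every activity of $G$, and the left activities are exactly those in $S_\lambda$. The invariants hold at both recursive calls.*

**Proof.** Declarations are correct by (3). At the start of round $g$, every undeclared activity satisfies
$$c_i^+-c_i^-<\min\{s_i,g\}.\tag{4}$$
In round $1$, therefore, the two brackets differ only on declared activities. Lemma 1(c) gives $\operatorname{sat}(\overline{c^-})=\operatorname{sat}(\overline{c^+})$, so no activity survives that round.

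Invariant (I1) follows from $c^-\le c^\lambda\le c^+$. For (I2), the activities of $G_2$ are pending during the first recursive call. Those of $G_1$ are solved before the second, in calls whose lower endpoints are $\preceq\lambda$.

Cohorts inherited from old ones remain valid. Consider the cohorts created from round $g$. Their sizes are at most $W_g$. Let $c^-$ and $c^+$ now denote the brackets during the tests of that round, and put
$$S^\pm=\operatorname{sat}(\overline{c^\pm}),\qquad U_1=S_\lambda\setminus S^-,\qquad U_2=S^+\setminus S_\lambda.$$
The left cohort lies in $U_1$, and the right cohort lies in $U_2$. Every member of $U_1\cup U_2$ is either solved or is an activity of $G$ still undeclared after those tests. By (4),
$$(\overline{c^+}-\overline{c^-})(U_1\cup U_2)\le W_g.$$

Take any $x$ in the new set $Q$, so that $S_\lambda$ is tight for $x$. Since $S^-$ minimizes $V-\overline{c^-}$,
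$$x(U_1)\ge V(S_\lambda)-V(S^-)\ge\overline{c^-}(U_1).$$
The new upper bounds satisfy $x\le u\le\overline{c^+}$ on $U_1$. Hence $u(U_1)-x(U_1)\le W_g$, and the left cohort is valid.

Since $S^+$ minimizes $V-\overline{c^+}$,
$$x(U_2)\le V(S^+)-V(S_\lambda)\le\overline{c^+}(U_2).$$
The new lower bounds satisfy $\overline{c^-}\le l\le x$ on $U_2$. Hence $x(U_2)-l(U_2)\le W_g$, and the right cohort is valid. ∎

## 4. The Number of Queries

The *size* of a call is $q=|G|$ after Step 2. We first show that validity of the cohorts makes Step A cheap.

**Lemma 7.** *Step A makes at most $2q$ moves.*

**Proof.** Call a move *continuing* if its comparison is answered affirmatively and its test produces no declaration. Each activity makes at most one move of another kind. It suffices to show that a cohort $C$ with stride $s$ makes at most $w_C/s\le|C|$ continuing moves. Let $h$ be their number.

Suppose $C$ is lower. Start from $v=l$ on $G$, and add $se^i$ at each continuing move of an activity $i\in C$. We claim that $\bar v$ stays feasible. This holds initially because $\bar l\le z^*$. Suppose a move changes $v$ to $v'$. Then $v'\le c^-$ and $i\notin\operatorname{sat}(\overline{c^-})$, so $i\notin\operatorname{sat}(\overline{v'})$. By Lemma 1(a), a maximal feasible extension of $\bar v$ below $\overline{v'}$ has $i$th coordinate $v'_i$. It therefore equals $\overline{v'}$, which proves the claim.

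Extend the final $\bar v$ to a maximal feasible $y\le\bar u$. By Lemma 5, some $x\in Q$ agrees with $y$ on $G$. Thus
$$hs\le x(C)-l(C)\le w_C.$$

Suppose $C$ is upper. Start from $v=u$ on $G$, and subtract $se^i$ at each continuing move of an activity $i\in C$. After such a move, $v'\ge c^+$ and $i\in\operatorname{sat}(\overline{c^+})$, so $i\in\operatorname{sat}(\overline{v'})$. By Lemma 1(c), the saturated set has not changed. It therefore remains $S_\beta\supseteq G$ throughout.

Extend $\bar l$ to a maximal feasible $y$ below the final $\bar v$. Lemma 5(b) again gives an $x\in Q$ that agrees with $y$ on $G$. Thus
$$hs\le u(C)-x(C)\le w_C.\qquad∎$$

Let $D$ be the number of survivals in Step B, counted over all activities and rounds. That step makes $O(q+D)$ queries. The next lemma charges $D$ to the potential.

**Lemma 8.** *A split increases $\Phi$ by at most $7q-D/2$.*

**Proof.** Let $M$ be the set of activities that survive at least one round. Consider an old cohort of size $a$ and width $w$. It leaves two inherited cohorts, of sizes $a_1$ and $a_2$, and it has $a_3$ members in $M$. Its stride satisfies $s<2w/a$. By concavity of the logarithm, with empty terms read as zero,
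$$a_1\log\frac w{a_1}+a_2\log\frac w{a_2}+a_3\log s\le a+\sum_{j=1}^3a_j\log\frac w{a_j}\le a\log\frac wa+3a.$$
Summing over the old cohorts in $G$ gives
$$\Phi_{\rm inherited}+\sum_{i\in M}\log s_i\le\Phi_{\rm old}+3q.\tag{5}$$

For $i\in M$, let $g_i$ be its last survived round. It survives exactly $1+\log(s_i/g_i)$ rounds. Therefore
$$\sum_{i\in M}\log g_i\le\sum_{i\in M}\log s_i-D+q.\tag{6}$$

Next consider $\sum_gW_g/g$. The rounds $g>s_i$ together receive a contribution of less than $1$ from activity $i$. Each round that $i$ survives receives $1$, and the other rounds receive nothing. Hence
$$\sum_gW_g/g\le q+D.\tag{7}$$

At most two new cohorts arise from each round. For such a cohort $C$, the inequality $\log y\le y/4+2$ gives
$$|C|\log\frac{W_g}{|C|}=|C|\log g+|C|\log\frac{W_g}{g|C|}\le|C|\log g+\frac{W_g}{4g}+2|C|.$$
By (6) and (7), these cohorts have total potential at most
$$\sum_{i\in M}\log s_i-D+q+\frac{q+D}2+2q.$$
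Combining this with (5) proves the lemma. ∎

**Lemma 9.** *The sizes of all calls sum to $O(n+\log|F|+H)$.*

**Proof.** Call a split *balanced* if both of its parts have size at most $3q/4$.

Suppose $|G_2|>3q/4$. At least half of the probes are $\preceq\lambda$, so more than $q/4$ activities of $G_2$ have such a probe. Their questions are settled by the end of Step 1 of the next call on $G_2$. If $|G_1|>3q/4$, the same argument applies to the probes $\succeq\lambda$. By (1), the doubling searches contain at most $2n+2\log|F|$ questions altogether. The unbalanced calls therefore have total size $O(n+\log|F|)$.

We count the balanced calls as in the sorting of multisets (Munro and Spira 1976). No split separates two members of a block. The calls containing unsolved members of block $j$ thus lie on one path of the recursion. The $t$th balanced call on this path has size at most $n(3/4)^{t-1}$. Block $j$ consequently contributes at most
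$$\sum_{t\ge1}\min\{n_j,\ n(3/4)^{t-1}\}=O\big(n_j+n_j\log(n/n_j)\big)$$
to the sizes of balanced calls. Summing over the blocks completes the proof. ∎

Each nonempty call either reduces the size of both subproblems or leads to a question being settled. Hence the recursion terminates.

**Theorem 1.** *For every polymatroid $F$, problems* (P1) *and* (P2) *can be solved deterministically with*
$$O(n+\log|F|+H)$$
*comparisons and tests of the form “$i\in\operatorname{sat}(c)$”. The remaining computation is polynomial in $n$ and $\log(2+B)$.*

**Proof.** By Lemma 6, the algorithm ends with $l=u=z^*$.

Step 1 takes $O(1)$ comparisons for each question it settles and each activity that remains. Step 3 takes $O(q)$ comparisons (Blum et al. 1973). By Lemma 7, Split takes $O(q+D)$ queries.

Removing a solved activity from a cohort of size $a\ge2$ raises $\Phi$ by at most $(a-1)\log(a/(a-1))<2$. Removing a singleton cohort does not raise it. Since $\Phi\ge0$, Lemmas 4 and 8 give
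$$\tfrac12\sum D\le5n+\log|F|+7\sum q,$$
where the sums run over all calls. Lemma 9 now bounds the queries needed for $z^*$, and Lemma 3 completes the solution of (P1).

The same estimates bound $\Phi$ at all times by $O(n+\log|F|+H)$. All widths and strides therefore have polynomial binary length, and each split has polynomially many rounds. This proves the last assertion. ∎

## 5. Optimality of the Algorithm

A query has at most three outcomes. If $K$ instances must produce different sequences of answers, then their average number of queries is at least $\log_3K$. By fixing the random choices, the same bound holds for the expected cost of a randomized algorithm that never errs. The lower bounds below apply to both kinds of algorithm.

**Theorem 2.** *Let $n\ge4$ and $m,B\ge2$. Consider the polymatroids with $n$ activities, at most $m$ constraints and largest total at most $B$. An algorithm for* (P1) *or* (P2) *that learns about $F$ only through yes-or-no questions needs*
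$$\Omega\big(n\log(2+B/n)+n\log\min\{n,m,B\}\big)$$
*queries in the worst case, even for separable concave objectives.*

**Proof.** First take the single constraint $z(E)\le B$. Each base $a$ is the unique maximizer of $-\sum_i(z_i-a_i)^2$. The number of bases is
$$\binom{B+n-1}{n-1}\ge(1+B/n)^{n-1},$$
so $\Omega(n\log(1+B/n))$ queries are necessary.

For the second bound we use a fooling set (see Kushilevitz and Nisan 1997). Let $k=\min\{\lfloor n/2\rfloor,m,B\}\ge2$. Call activities $1,\dots,k$ *leaders*, and call the others *followers*. For each map $\varphi$ from followers to leaders, define $F_\varphi$ by
$$z_j+\sum_{i:\varphi(i)=j}z_i\le1,\qquad j=1,\dots,k.$$
Let $r_\varphi$ be the linear objective with coefficient $2(k-j+1)$ for leader $j$ and $2(k-\varphi(i)+1)-1$ for follower $i$. The unique optimum of $(F_\varphi,r_\varphi)$ gives one unit to each leader.

Suppose two different maps $\varphi$ and $\psi$ produce the same answers. We may assume that $\psi(i)<\varphi(i)$ for some follower $i$. Each query concerns only the feasible region or only the objective. Hence $(F_\varphi,r_\psi)$ produces these answers too, and the algorithm returns the leaders. But replacing leader $\varphi(i)$ by $i$ improves that solution, a contradiction.

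There are thus $k^{n-k}$ different sequences of answers, and at least $(n/2)\log_3k$ queries are necessary. Since $k\ge2$ and $k\ge\min\{n,m,B\}^{1/3}$, the two bounds together prove the theorem. ∎

**Corollary 1** (Main result). *For $n\ge4$ and $m,B\ge2$, the worst-case number of comparisons and yes-or-no tests needed to solve* (P1) *or* (P2) *over the polymatroids of Theorem 2 is*
$$\Theta\big(n\log(2+B/n)+n\log\min\{n,m,B\}\big).$$
*If $m$ is unrestricted, it is $\Theta(n\log B)$.*

**Proof.** We have $\log|F|\le\log\binom{n+B}{n}=O(n\log(2+B/n))$. Apply (2) and Theorems 1 and 2. For the last statement, consider $B\le n$ and $B>n$ separately. ∎

We now suppose that $F$ is known, so that only comparisons count. Let $N$ be the number of bases. Put
$$l_i^0=V(E)-V(E\setminus\{i\}),\qquad \rho_i=V(\{i\})-l_i^0.$$
Every base $x$ satisfies $l_i^0\le x_i\le l_i^0+\rho_i$.

We need two standard facts (Edmonds 1970, Fujishige 2005). The successive increments of $V$ along any permutation of $E$ form a base. Also, every point $p$ in the convex hull of the bases has a base between $\lfloor p\rfloor$ and $\lceil p\rceil$.

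**Lemma 10.** $\sum_i\log(1+\rho_i)\le2\log N+2n\log(4n^2)$.

**Proof.** Let $I=\{i:\rho_i>0\}$, and assume it is nonempty. Move $i\in I$ from the first to the last place of a permutation by adjacent transpositions. Its coordinate in the corresponding base falls by $\rho_i$ in total, and each transposition changes only two coordinates. Hence there are an activity $j(i)\ne i$ and two bases
$$x^i\quad\text{and}\quad x^i+d_i(e^{j(i)}-e^i),\qquad d_i\ge\rho_i/n.$$

In the graph with arcs $i\to j(i)$, delete from each cycle an arc whose tail has the least $\rho_i$. The remaining arcs form a forest. Their set $J$ of tails carries at least half of $\sum_i\log(1+\rho_i)$.

For integers $0\le h_i\le d_i/(2n)$, the points
$$\frac1{|I|}\sum_{i\in I}x^i+\sum_{i\in J}2h_i\,(e^{j(i)}-e^i)$$
lie in the convex hull of the bases. The directions of a forest are linearly independent, so two such points differ by at least $2$ in some coordinate. They therefore round to different bases. Thus
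$$N\ge\prod_{i\in J}\Big(1+\Big\lfloor\frac{d_i}{2n}\Big\rfloor\Big)\ge\prod_{i\in J}\frac{1+\rho_i}{4n^2},$$
and the lemma follows. ∎

**Theorem 3.** *Fix any polymatroid $F$, known in advance. Let $K=|F|$ for* (P1) *and $K=N$ for* (P2). *In the worst case over objectives, at least $\log_3K$ comparisons are necessary and $O(\log K+n\log(2n))$ are sufficient. In particular, if $n\ge2$ and $\log K\ge n\log n$, the comparison complexity of $F$ is $\Theta(\log K)$, with absolute constants.*

**Proof.** Each of the $K$ admissible vectors $a$ is the unique maximizer of $-\sum_i(z_i-a_i)^2$. This proves the lower bound. For (P1), the upper bound follows from Theorem 1 and (2).

For (P2), replace $F$ by
$$F'=\{z\in\mathbf N^E:z+l^0\in F\},$$
and translate the order by $l^0$. The set $F'$ is a polymatroid, and the translated order is concave (Federgruen and Groenevelt, Lemmas 2 and 3 and Corollary 1). The bases of $F'$ correspond to those of $F$, and $|F'|\le\prod_i(1+\rho_i)$. Apply Theorem 1 and Lemma 10. ∎

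The vector with coordinates $\lfloor V(\{i\})/n\rfloor$ is always feasible. For (P1), the size condition of Theorem 3 therefore holds whenever $V(\{i\})\ge n^2$ for all $i$.

## 6. Concluding Remarks and Related Problems

With one constraint there is one block, and Theorem 1 recovers the comparison bound of Frederickson and Johnson. With $m$ constraints that determine a polymatroid, however they overlap, the additional cost is $O(n\log m)$ queries. This cost does not grow with the amount of resource.

Three questions are not settled here.

First, the lower bound $n\log\min\{n,m,B\}$ uses the fact that $F$ must be discovered. When $F$ is known and $\log|F|$ is much smaller than $n\log n$, our bounds on comparisons need not meet. Matroids fall in this range. Zadeh (2026) gives a linear upper bound for graphic and cographic matroids, and a lower bound of $1.99n$ for some other matroids. We do not determine whether $O(n)$ comparisons suffice for every known matroid.

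Second, our queries may involve infeasible vectors. Replacing the tests by ordinary feasibility tests preserves the comparison bound and polynomial time, but we have not shown that it can preserve the bound on tests. Cohen-Addad et al. (2025) study linear objectives in the stricter model where only feasible solutions may be compared.

Third, we use (R4) to rank the units, and strong concavity to locate the point at which marginal allocation stops. The theorems therefore do not cover orders satisfying only (R1) and (R3). Nor do they cover concave orders that are not strongly concave when the total is left free.
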